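\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{Exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\off}{off}
\newcommand{\hCov}{\widehat{\Cov}}
\newcommand{\hVar}{\widehat{\Var}}

\begin{document}
\title{Learning an Arbitrary Graph from Low-rank Excited Graph Signals: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many hidden sources must excite a network before the network can be learned from its graph signals. An unknown graph filter on $n$ nodes is driven by $k$ unknown sources through unknown, random, sparse influence profiles. For every weighted graph and every entrywise non-negative, well conditioned filter, we give a polynomial time algorithm that estimates the whole filter, up to scale, with spectral norm error $\sqrt n/k$ times a polylogarithmic factor. The same rate follows for the eigen-centrality and, under the standard diffusion filters, for the adjacency matrix. The graph need not be sparse, random or close to low rank. We prove that the rate is optimal up to logarithms, even for the eigen-centrality alone and even if the profiles are revealed. We also prove that dense, smoothly distributed profiles require order $n$ sources. Sparsity of the excitation thus lowers the rank needed for blind learning from $n$ to $n^{1/2+o(1)}$.
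\end{abstract}

\begin{IEEEkeywords}
graph signal processing, blind graph learning, low-rank excitation, centrality estimation, minimax rate
\end{IEEEkeywords}

\section{Introduction}
Opinions in a social network and returns in a stock market are often modeled as outputs of a graph filter. One would like to infer the graph, or features such as its central nodes, from these outputs alone. Most guarantees for this task require a white excitation, or an excitation with known statistics \cite{segarra,roddenberry,shafipour,shafipour26}. However, a network is often driven by only $k\ll n$ external sources, and little is known about where they act.

Work on this low-rank setting has concentrated on special graphs. Wai et al.\ recover sparse networks using known stubborn agents \cite{sensing}, and detect communities from low-rank excitations \cite{wai}. Our starting point is the paper of He and Wai \cite{he}, who estimate the eigen-centrality when the influence profiles are unknown, sparse and non-negative. Their error bounds are proportional to the low pass ratio of the filter, or of a shifted filter. These bounds are small for strong filters or for graphs with $\lambda_2\ll\lambda_1$, and they give no rate in $k$. The recovery of the adjacency matrix is left for future work \cite[Remark 1]{he}.

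We ask how large $k$ must be when \emph{nothing} is assumed about the topology. The answer is $\sqrt n$, up to logarithms. Above this threshold the entire filter can be learned in spectral norm. Below it, even the eigen-centrality cannot be estimated consistently.

Two facts are responsible. First, a non-negative matrix of spectral norm one has row sums of mean square at most one. Second, if a sparse excitation is passed through an approximate inverse of the filter, then its zero entries display the error of that inverse and nothing else. A better estimate of the filter therefore gives less noisy measurements, which give a better estimate. This loop reduces the Frobenius error to about $\sqrt{n/k}$. A randomized subspace step then gains a further factor $\sqrt k$ in spectral norm.

Related results in other fields do not cover this regime. Dictionary learning and independent component analysis use at least $n$ samples to estimate a general $n\times n$ mixing matrix \cite{spielman,auddy}, whereas each of our sources supplies one sample. The method of \cite{abrahamsen} needs a sparse random mixing matrix. Spectral norm bounds for covariance thresholding \cite{bickel} need rows in an $\ell_p$ ball with $p<1$, and give no decay at $p=1$. With known test vectors, sketching estimates eigenvalues to within the Frobenius norm divided by $\sqrt k$ \cite{swartworth}, which can be of order $\sqrt{n/k}$ for a graph filter. A different square-root saving, for Frobenius approximation from chosen queries, is proved in \cite{amsel}.

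Several of our tools are borrowed. Alternating between support detection and re-estimation on fresh samples is standard in dictionary learning \cite{arora}. That source separation can beat the parametric rate goes back to Amari \cite{amari}. Our subspace step is modeled on randomized range finding \cite{halko}, and our lower bounds use the integration by parts behind the van Trees inequality \cite{gill}.

\noindent\textbf{Contributions.}
\begin{itemize}
\item We estimate the filter blindly, in polynomial time, with spectral norm error $O(\sqrt n\log^{10}n/k)$ on every graph (Theorem~\ref{thm:upper}). To our knowledge, this rate is new even for known excitations.
\item We deduce the same rate for the eigen-centrality and, under the standard filters, for the adjacency matrix (Corollary~\ref{cor}).
\item We prove a lower bound of order $\min\{1,\sqrt n/k\}$ for every fixed filter that is positive and has positive slope at the origin. For smoothly distributed dense profiles, we prove that the error stays bounded away from zero for all $k\le n$ (Theorem~\ref{thm:lower}).
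\end{itemize}

\noindent\textbf{Organization.} Section~\ref{sec:model} gives the model. Section~\ref{sec:upper} states the main theorem and develops the algorithm. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:practical} treats mixed and noisy observations. Proofs are in the appendices.

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The relation $M\ge0$ is entrywise, and $\preceq$ is the semidefinite order. The $i$th row of $M$, as a column vector, is $M_i$. The diagonal part of $M$ is $\Diag M$, and $\off M=M-\Diag M$. For an orthogonal projector $P$, let $P^\perp=I-P$. We set $\ell=\log n$. The positive constants $c,C$ depend only on the fixed model parameters and may change between occurrences. ``With high probability'' (w.h.p.) means with probability $1-O(n^{-10})$. A union bound over polynomially many such events only changes $C$.

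\section{Graph Signal Model}\label{sec:model}
Let $A\ge0$ be the symmetric adjacency matrix of a connected weighted graph on $n$ nodes, with self-loops allowed. Its eigenvalues are $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$, and its positive unit eigenvector $v_1$ is the eigen-centrality. A graph filter is a matrix $H=h(A)$. It is low pass if
\[
\eta:=\max_{i\ge2}|h(\lambda_i)|/|h(\lambda_1)|<1 .
\]
Following \cite{he}, we observe
\begin{equation}\label{eq:model}
y_j=HBz_j+w_j,\qquad j=1,\dots,m .
\end{equation}
The columns of $B\in\mathbb R^{n\times k}$ are the influence profiles of the sources, $z_j\in\mathbb R^k$ holds their activities, and $w_j\sim\mathcal N(0,\sigma^2I)$ is independent noise. None of $A,h,B,z_j$ is known.

\begin{assumption}\label{as:H}
$H\ge0$, and the eigenvalues of $H$ lie in a fixed interval $[h_{\min},h_{\max}]\subset(0,\infty)$.
\end{assumption}
\begin{assumption}\label{as:B}
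The entries of $B$ are i.i.d.\ with a fixed law. They equal $0$ with probability $p\in(1/2,1)$, and otherwise lie in a compact subinterval of $(0,\infty)$.
\end{assumption}
\begin{assumption}\label{as:Z}
The $z_j$ are i.i.d.\ and independent of $B$. Their coordinates are independent and uniformly sub-Gaussian, with a common mean $\alpha>0$ and with third central moments bounded away from zero in absolute value.
\end{assumption}

Assumption~\ref{as:Z} adds stationarity and skewness to \cite[Assumption 3]{he}. The distributions of $B$ and $z_j$ in the synthetic experiments of \cite{he} satisfy Assumptions~\ref{as:B} and~\ref{as:Z}. Assumption~\ref{as:H} does not restrict the topology, as the next example shows.

\begin{Exa}\label{ex}
Opinion and stock return models lead to $H=(I-\theta A)^{-1}$ with $\theta>0$ \cite{he}. If $\theta\lambda_1\le0.9$, then Assumption~\ref{as:H} holds on every graph, with the interval $[1/2,10]$. It also holds on every graph for the diffusion filter $H=e^{\theta A}$ when $\theta\lambda_1$ is bounded.
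\end{Exa}

\section{Learning with Sparse Excitation}\label{sec:upper}
The algorithm receives the signals, the rank $k$, and fixed bounds on the model parameters. It does not need the laws of $B$ or $z_j$.

\begin{Theorem}\label{thm:upper}
Under Assumptions~\ref{as:H}--\ref{as:Z}, let $k\le cn$ and $m\ge n^C$. A randomized polynomial time algorithm returns a positive definite $\widehat H$, of condition number at most $C$, such that with probability at least $1-C/n$,
\begin{equation}\label{eq:main}
\left\|\frac{\widehat H}{\|\widehat H\|}-\frac{H}{\|H\|}\right\|\le \Delta_{n,k}:=C\,\frac{\sqrt n\,\log^{10}n}{k}.
\end{equation}
\end{Theorem}

\begin{Corollary}\label{cor}
Suppose that \eqref{eq:main} holds.
\begin{enumerate}
\item[(i)] If $H$ is low pass, the top unit eigenvector $\widehat v_1$ of $\widehat H$, suitably signed, satisfies $\|\widehat v_1-v_1\|\le 2^{3/2}\Delta_{n,k}/(1-\eta)$.
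\item[(ii)] Let $A$ have zero diagonal. For the two filters of Example~\ref{ex}, with $\theta$ unknown, define respectively
\[
\widehat A=I-\frac{n\widehat H^{-1}}{\tr\widehat H^{-1}},\qquad
\widehat A=\log\widehat H-\frac{\tr\log\widehat H}{n}\,I .
\]
Then $\|\widehat A-\theta A\|\le C\Delta_{n,k}$.
\end{enumerate}
\end{Corollary}

Part (i) is the Davis--Kahan inequality \cite{yu}. For part (ii), both maps are invariant under scaling and return $\theta A$ at $H$. Both are Lipschitz in spectral norm on matrices with spectrum in $[1/C,1]$.

The rest of this section assumes that the $k$ responses $\alpha HB$ are observed directly. Section~\ref{sec:practical} removes this assumption. We may take $n$ large and $\sqrt n\le k\le n$, since otherwise \eqref{eq:main} is trivial. After dividing the data by a known constant and rescaling $H$ and $B$, we have $k$ independent columns distributed as
\begin{equation}\label{eq:norm}
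x=H\beta,\qquad \kappa^{-1}I\preceq H\preceq I,
\end{equation}
where $\kappa\ge2$ is a known integer. The coordinates of $\beta$ are i.i.d., with variance one and values in $\{0\}\cup[a,b]$ for some $a>0$. Put $\mu=\E\beta_1$ and $\bar\beta=\beta-\mu\one$. We estimate $\Sigma=\Cov(x)=H^2$, which belongs to the convex set
\[
\cK=\{W=W^\top:\ W\ge0,\ \kappa^{-2}I\preceq W\preceq I\}.
\]

Let $J=\lceil\log_2n\rceil$ and $q=\lfloor k/(12J)\rfloor$, so that $n^{1/3}\le q\le n$. A \emph{batch} consists of $q$ pairs $(x,x')$ of unused columns. On a batch, the covariance of two functions of a column is estimated without bias by
\[
\hCov(f,g)=\frac1{2q}\sum_{(x,x')}\big(f(x)-f(x')\big)\big(g(x)-g(x')\big)^\top .
\]
We write $\hCov(f)=\hCov(f,f)$, and $\hVar$ in the scalar case.

The algorithm works in rounds. A round starts from an estimate $\Sigma'\in\cK$ computed from earlier batches, on which we always condition. Define
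\[
S=(\Sigma')^{1/2},\quad M=S^{-1}H,\quad u=S^{-1}x=M\beta,\quad
\varphi=\|\Sigma'-\Sigma\|_F,\quad \varepsilon=\|\Sigma'-\Sigma\|.
\]
The singular values of $M$ lie in $[1/\kappa,\kappa]$. Since $H-S=\int_0^\infty e^{-sS}(\Sigma-\Sigma')e^{-sH}ds$, we have
\begin{equation}\label{eq:lip}
\|H-S\|_F+\|M-I\|_F\le C\varphi,\qquad \|H-S\|+\|M-I\|\le C\varepsilon .
\end{equation}

\subsection{Locating the Zeros of the Excitation}
If $M_i$ is close to the coordinate vector $e_i$, then thresholding $u_i$ reveals whether $\beta_i=0$. Some rows, such as those of hubs, may be far from this, and we must recognize them from the data.

\noindent\textbf{Calibration.} On a new batch, let $\widehat\gamma_i$ be the sample third central moment of $u_i$, and let $\bar\gamma=n^{-1}\sum_i\widehat\gamma_i$. Node $i$ \emph{passes} if
\begin{equation}\label{eq:test}
\max\big\{|\hVar(u_i)-1|,\ |\widehat\gamma_i-\bar\gamma|,\ \|\hCov(x,u_i)-Se_i\|_\infty\big\}\le\ell^{-2},
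\end{equation}
and \emph{fails} otherwise. Form an auxiliary graph by joining $i$ and $j$ when $S_{ij}\ge1/(2\kappa)$. The \emph{certified set} $\cC$ consists of the nodes at distance greater than $\kappa$ from all failing nodes in this graph. Let $t_i$ be the minimum of $u_i$ over the batch, and let $\widehat p_i$ be the fraction of its columns with $u_i\le t_i+\ell^{-1/4}$.

For the analysis, let $E$ be $\off M$ with the rows outside $\cC$ set to zero, and put $\tau_i=t_i-\mu E_i^\top\one$ for $i\in\cC$.

\begin{Lemma}\label{lem:cal}
If $\varphi\le\ell^{-3}\sqrt n$, then the following hold w.h.p.
\begin{enumerate}
\item[(i)] $\|M_i-e_i\|\le C/\ell$ for all $i\in\cC$.
\item[(ii)] $|\cC^c|\le C\ell^4\varphi^2$, and $\cC^c$ is empty if $\varepsilon\le c\ell^{-2}$.
\item[(iii)] For $i\in\cC$ and every column used in the round, $u_i\le t_i+\ell^{-1/4}$ if and only if $\beta_i=0$. Moreover, $|\tau_i|\le C\sqrt\ell\,\|E_i\|$ and $|\widehat p_i-p|\le C\sqrt{\ell/q}$.
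\end{enumerate}
\end{Lemma}

The proof is in Appendix~\ref{app:cal}. The moment tests show that $M_i$ is near \emph{some} coordinate vector. Positive definiteness of $H$ and $S$ then confines the wrongly labeled nodes to a bounded distance from the failing ones.

\subsection{A Covariance Estimate with Reduced Variance}
After calibration, define the \emph{residual} $d$ of a column by
\begin{equation}\label{eq:d}
d_i=\begin{cases}(u_i-t_i)\,1\{u_i\le t_i+\ell^{-1/4}\}/\widehat p_i,& i\in\cC,\\ u_i,& i\notin\cC.\end{cases}
\end{equation}
By Lemma~\ref{lem:cal}(iii), we replace the indicator by $1\{\beta_i=0\}$ throughout the analysis. The coordinates of $u-d$ turn out to be almost uncorrelated, so their empirical correlations are almost pure sampling error. We subtract this error, using a new batch:
\begin{equation}\label{eq:cv}
\widetilde\Sigma=S\big[\hCov(u)-\off\hCov(u-d)\big]S .
\end{equation}
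For $Q\succeq0$, call a random vector $U$ \emph{$Q$-bounded} if $\|s^\top U\|_{L^\nu}\le C\nu\,(s^\top Qs)^{1/2}$ for all vectors $s$ and all $\nu\ge2$.

\begin{Lemma}\label{lem:cv}
Condition on a calibration batch for which the conclusions of Lemma~\ref{lem:cal} hold. Then $d-\E d$ is $Q$-bounded for some $Q$ with
\begin{equation}\label{eq:Q}
\tr Q\le C\ell^4\varphi^2,\qquad \|Q\|\le C\min\{1,\ell^4\varepsilon^2\}.
\end{equation}
Furthermore, $\widetilde\Sigma-\Sigma=S(\Xi+\Xi^\top+\Gamma)S$, where $\Xi=(\hCov-\Cov)(d,u-d/2)$ and, w.h.p.,
\begin{equation}\label{eq:Gamma}
\|\Gamma\|\le C\sqrt{\ell/q}+C\varepsilon/\ell,\qquad
\|\Gamma\|_F\le C\sqrt{n\ell/q}+C\varphi/\ell .
\end{equation}
\end{Lemma}

The proof is in Appendix~\ref{app:cv}. The main point is \eqref{eq:Q}: the noise in $\Xi$ scales with the current error $\varphi$, whereas that of a plain sample covariance scales with $\sqrt n$.

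\subsection{Two-stage Refinement Algorithm}
Algorithm~\ref{alg} first reduces the Frobenius error by projecting $\widetilde\Sigma$ onto $\cK$. It then corrects the few directions in which the error is still large. These are found from
\begin{equation}\label{eq:T}
\widehat T=\hCov(d)+\ell\Diag\hCov(d)+\big(\Diag\hCov(u)-I\big)^2 .
\end{equation}

\begin{algorithm}[t]
\caption{Two-Stage Refinement}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{INPUT}: the columns \eqref{eq:norm} and the bound $\kappa$. Set $\bar\varphi=\ell^3\sqrt{n/q}$ and $r=\lceil q/\ell^7\rceil$.
\STATE Using one batch, let $\Sigma'$ be the Frobenius projection of $\hCov(x)$ onto $\cK$.
\FOR{$J$ rounds (first stage)}
\STATE Calibrate on one batch and compute $\widetilde\Sigma$ on a second.
\STATE Replace $\Sigma'$ by the Frobenius projection of $\widetilde\Sigma$ onto $\cK$.
\ENDFOR
\STATE Fix $\cK'=\{W\in\cK:\|W-\Sigma'\|_F\le\bar\varphi\}$.
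\FOR{$J$ rounds (second stage)}
\STATE Calibrate on one batch, compute $\widehat T$ on a second, and compute $\widetilde\Sigma$ on a third.
\STATE Let $P$ project onto the top $r$ eigenvectors of $\widehat T$. Let $\Pi$ project onto $\mathrm{range}(SP)+\mathrm{range}(S^2P)$.
\STATE Replace $\Sigma'$ by a point of $\cK'$ nearest in spectral norm to $\Sigma^\sharp=\Sigma'+\Pi(\widetilde\Sigma-\Sigma')\Pi$.
\ENDFOR
\STATE \textbf{OUTPUT}: $\widehat H=(\Sigma')^{1/2}$.
\end{algorithmic}
\end{algorithm}

Let $\varphi^+$ and $\varepsilon^+$ denote the errors at the end of a round.

\begin{Lemma}\label{lem:frob}
W.h.p., the initial estimate satisfies $\varphi\le\ell^{-3}\sqrt n$. Whenever this bound holds, a round of the first stage gives, w.h.p.,
\[
\varphi^+\le\varphi/2+C\ell^{5/2}\sqrt{n/q}.
\]
\end{Lemma}

\begin{Lemma}\label{lem:spec}
If $\Sigma,\Sigma'\in\cK'$, a round of the second stage gives, w.h.p.,
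\[
\varepsilon^+\le\varepsilon/2+C\ell^9\sqrt n/q .
\]
\end{Lemma}

The proofs are in Appendices~\ref{app:frob} and~\ref{app:spec}. By Lemma~\ref{lem:frob}, the bound $\varphi\le\ell^{-3}\sqrt n$ persists through the first stage, which ends with $\varphi\le\bar\varphi$. Hence $\Sigma\in\cK'$, and Lemma~\ref{lem:spec} gives $\varepsilon\le 2^{-J}+C\ell^9\sqrt n/q$ at the end. The algorithm uses $2q(1+5J)\le k$ columns. By \eqref{eq:lip}, w.h.p.,
\begin{equation}\label{eq:clean}
\|\widehat H-H\|\le C\ell^{10}\sqrt n/k .
\end{equation}

\noindent\textbf{Discussion.} The hypothesis $H\ge0$ is used only to bound row sums in the first stage. The low pass property is not used at all. The projections are semidefinite programs, and solving them to inverse polynomial accuracy does not affect the bounds. We have not optimized the power of the logarithm, and the constants grow rapidly with $\kappa$. The result determines the order of the required rank, and we make no claim about performance at moderate $n$.

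\section{Lower Bounds on the Excitation's Rank}\label{sec:lower}
We now show that the rate cannot be improved, even with a known frequency response, a large spectral gap and no noise. The signals \eqref{eq:model} can be simulated from $HB$, so the bounds hold for every $m$.

\begin{Theorem}\label{thm:lower}
Let $h$ be real analytic near $0$, with $h(0)>0$ and $h'(0)>0$. There is $\eta_0<1$ such that the following holds for all large $n$. Let $\mathcal A$ be the class of connected graphs with $\lambda_2\le\lambda_1/10$ for which $H=h(A)$ is non-negative, has spectrum in $[h(0)/2,2h(0)]$, and has $\eta\le\eta_0$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:B}, if $k\le cn$, then every estimator $\widehat v$ based on $(B,HB)$ satisfies
\[
\sup_{A\in\mathcal A}\E\|\widehat v-v_1\|^2\ge c\min\{1,n/k^2\}.
\]
\item[(b)] Suppose instead that the entries of $B$ are i.i.d.\ with a fixed density whose square root is Lipschitz and compactly supported. If $k\le n$, then every estimator $\widehat v$ based on $HB$ satisfies
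\[
\sup_{A\in\mathcal A}\E\|\widehat v-v_1\|^2\ge c .
\]
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. It hides a change of the centrality behind changes of edge weights inside groups of $O(k)$ nodes. Allowing a sign ambiguity does not help, since $\widehat v$ can be replaced by its entrywise absolute value.

Part (a) and Corollary~\ref{cor} identify the minimax error as $\min\{1,\sqrt n/k\}$, up to logarithms. In particular, revealing sparse profiles improves the worst-case error by at most a polylogarithmic factor. Part (b) shows that the sparsity assumption of \cite{he} is what makes blind learning possible at a sublinear rank on general graphs.

\section{Handling Mixed and Noisy Observations}\label{sec:practical}
It remains to obtain the responses from \eqref{eq:model}. Tensor decomposition does this with a small error. That error couples the batches, so we also need a stability argument.

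\begin{Lemma}\label{lem:sep}
Under Assumptions~\ref{as:H}--\ref{as:Z}, let $k\le cn$.
\begin{enumerate}
\item[(i)] For every fixed $C_0$, polynomially many signals and polynomial time suffice to compute, with probability $1-O(1/n)$, a matrix within $n^{-C_0}$ of a column permutation of $\alpha HB$.
\item[(ii)] If $C_0$ is large enough, a randomized version of Algorithm~\ref{alg} applied to this matrix satisfies \eqref{eq:clean} with probability $1-O(1/n)$.
\end{enumerate}
\end{Lemma}

The proof is in Appendix~\ref{app:sep}. In the normalization \eqref{eq:norm}, both $H$ and $\widehat H$ have spectrum in $[1/\kappa,1]$. Thus \eqref{eq:clean} implies \eqref{eq:main}, which proves Theorem~\ref{thm:upper}.

\section{Conclusions}
About $\sqrt n$ hidden sparse sources are necessary and sufficient for learning a non-negative, well conditioned filter on an arbitrary graph in spectral norm. In the worst case, learning the eigen-centrality is as hard as learning the whole filter, up to logarithms. We leave open the exact logarithmic factor, the smallest sufficient number $m$ of signals, and the cases of dependent sources and ill conditioned filters.

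\appendices
\section{Concentration Bounds}
For independent, centered, uniformly bounded variables $\xi_i$, Hoeffding's inequality gives $\|\sum_is_i\xi_i\|_{L^\nu}\le C\sqrt\nu\|s\|$. We use this repeatedly.

\begin{Lemma}\label{lem:conc}
Let $U,V$ be $Q_1$- and $Q_2$-bounded random vectors of dimension at most $n$, possibly dependent. W.h.p., the average of $q$ independent copies of $UV^\top$ differs from its mean, in spectral norm, by at most
\[
C\sqrt{\frac{\ell\,(\|Q_2\|\tr Q_1+\|Q_1\|\tr Q_2)}{q}}+\frac{C\ell^3\sqrt{\tr Q_1\tr Q_2}}{q}.
\]
For scalars, this is at most $C\sqrt{Q_1Q_2\ell/q}$.
\end{Lemma}

\begin{IEEEproof}
Minkowski's inequality bounds the $L^\nu$ norm of $\|U\|$ by $C\nu\sqrt{\tr Q_1}$. Taking $\nu=100\ell$ gives $\|U\|\le C\ell\sqrt{\tr Q_1}$ outside an event of probability $n^{-100}$, and similarly for $V$. Set $UV^\top$ to zero on these events. W.h.p.\ no sample changes. By Cauchy--Schwarz, the mean changes by at most $Cn^{-50}\sqrt{\tr Q_1\tr Q_2}$.

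The truncated matrix has norm at most $L=C\ell^2\sqrt{\tr Q_1\tr Q_2}$. For unit $s$, Cauchy--Schwarz gives $\E[\|V\|^2(s^\top U)^2]\le C\|Q_1\|\tr Q_2$, and symmetrically with $U,V$ exchanged. The matrix Bernstein inequality \cite[Theorem 1.6]{tropp} bounds the deviation of the average, w.h.p., by $C\sqrt{\ell\varsigma/q}+C\ell L/q$, where $\varsigma$ bounds the norms of the two second moment matrices. This is the claim.
\end{IEEEproof}

The lemma applies to $\hCov(f,g)$ whenever $f-\E f$ and $g-\E g$ satisfy its hypotheses, since the pair differences then do too.

\begin{Fact}\label{fact:sv}
Under Assumption~\ref{as:B}, any fixed set of $D\ge Ck$ rows of $B$ has smallest singular value at least $c\sqrt D$, with probability at least $1-2e^{-cD}$.
\end{Fact}

Indeed, an $N\times k$ matrix with i.i.d.\ bounded entries of mean zero and variance one has smallest singular value at least $\sqrt N-C(\sqrt k+s)$ with probability $1-2e^{-s^2}$ \cite[Theorem 4.6.1]{vershynin}. Apply this to the normalized differences of disjoint pairs of rows.

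\section{Proof of Lemma~\ref{lem:cal}}\label{app:cal}
\emph{Moments.} Let $\gamma=\E\bar\beta_1^3$ and $\varrho=\E\beta_1^2/\mu^2$. Cauchy--Schwarz gives $\varrho\ge1/(1-p)>2$ and $\E\beta_1^3\ge\varrho^2\mu^3$. Hence $\gamma\ge\mu^3(\varrho-1)(\varrho-2)>0$. By independence,
\[
\Var(u_i)=\|M_i\|^2,\qquad \E(u_i-\E u_i)^3=\gamma\sum_jM_{ij}^3,\qquad \Cov(x,u_i)=HM_i .
\]
By Lemma~\ref{lem:conc}, the empirical versions have entrywise error $O(\sqrt{\ell/q})=o(\ell^{-2})$. For the third moment, apply the lemma to $(\bar u_i,1)$, $(\bar u_i,\bar u_i)$ and $(\bar u_i^2,\bar u_i)$, where $\bar u_i=u_i-\E u_i$. Also $|\sum_jM_{ij}^3-1|\le C\|M_i-e_i\|$. Therefore
\[
|\bar\gamma-\gamma|\le C\varphi/\sqrt n+o(\ell^{-2})=o(\ell^{-2}).
\]

\emph{Proof of (ii).} Since $HM_i-Se_i=H(M_i-e_i)+(H-S)e_i$, node $i$ passes whenever $\|M_i-e_i\|+\|(H-S)e_i\|\le c\ell^{-2}$. By \eqref{eq:lip}, at most $C\ell^4\varphi^2$ nodes fail, and none fails if $\varepsilon\le c\ell^{-2}$. The rows of $S$ have norm at most one, so the auxiliary graph has degree at most $4\kappa^2$. Passing to $\kappa$-neighborhoods costs a constant factor.

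\emph{Proof of (i).} If $i$ passes, then $\|M_i\|^2$ and $\sum_jM_{ij}^3$ both equal $1+O(\ell^{-2})$. As $\sum_jM_{ij}^3\le\|M_i\|^2\max_jM_{ij}$, some entry $M_{i,\pi(i)}$ is at least $1-O(\ell^{-2})$. Thus
\[
\|M_i-e_{\pi(i)}\|\le C/\ell .
\]
The map $\pi$ is injective on passing nodes, because $\|M_i-M_j\|\ge\sqrt2/\kappa$ for $i\ne j$. We must show that it fixes $\cC$.

Suppose that $i$ passes and $j=\pi(i)\ne i$. The last test in \eqref{eq:test} gives $\|He_j-Se_i\|_\infty=O(1/\ell)$. In particular,
\[
H_{ij}=S_{ii}+O(1/\ell),\qquad S_{ij}=H_{jj}+O(1/\ell).
\]
Since $H_{jj}\ge1/\kappa$, the nodes $i,j$ are adjacent in the auxiliary graph. The quadratic forms of $H$ and $S$ at $e_i-e_j$ are at least $2/\kappa$. Substituting the last display gives
\[
H_{ii}-2S_{ii}+H_{jj}\ge1/\kappa,\qquad S_{ii}-2H_{jj}+S_{jj}\ge1/\kappa .
\]
Adding these,
\[
(S-H)_{jj}\ge(S-H)_{ii}+2/\kappa .
\]
If $j$ also passes, then $\pi(j)\ne j$ by injectivity, and the argument repeats. The diagonal entries of $S-H$ lie in $[-1,1]$. So the path $i,\pi(i),\pi^2(i),\dots$ reaches a failing node within $\kappa$ steps, and $i\notin\cC$.

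\emph{Proof of (iii).} For $i\in\cC$, write $R_i=E_i^\top\bar\beta$, so that
\begin{equation}\label{eq:ut}
u_i-t_i=M_{ii}\beta_i+R_i-\tau_i .
\end{equation}
The matrix $M$ is independent of the columns used in the round. Applying Hoeffding's inequality to every row of $\off M$ shows that, w.h.p., $|R_i|\le C\sqrt\ell\|E_i\|\le C\ell^{-1/2}$ on all these columns.

Now $\tau_i$ is the minimum of $M_{ii}\beta_i+R_i$ over the calibration batch, which w.h.p.\ contains a column with $\beta_i=0$. As $M_{ii}\beta_i\ge0$, we get $|\tau_i|\le C\sqrt\ell\|E_i\|$. Hence \eqref{eq:ut} is $O(\ell^{-1/2})$ when $\beta_i=0$, and is at least $a/2$ otherwise. The threshold $\ell^{-1/4}$ separates these cases. The bound on $\widehat p_i$ follows from Hoeffding's inequality.

\section{Proof of Lemma~\ref{lem:cv}}\label{app:cv}
Let $\zeta_i=1\{\beta_i=0\}/p-1$, so that $\E\zeta_i=0$ and $\E\zeta_i\bar\beta_i=-\mu$. Let $\Theta$ be diagonal, with entries $p/\widehat p_i$ on $\cC$ and $1$ elsewhere. Then $\|\Theta-I\|\le C\sqrt{\ell/q}$. By \eqref{eq:ut},
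\begin{equation}\label{eq:exp}
d_i=\Theta_{ii}\,(R_i+\zeta_iR_i-\tau_i\zeta_i-\tau_i),\qquad i\in\cC .
\end{equation}
Note that $R_i$ is independent of $\beta_i$.

\emph{Moment bound.} For any matrix $F$ with zero diagonal,
\begin{equation}\label{eq:chaos}
\Big\|\sum_{i,j}F_{ij}\zeta_i\bar\beta_j\Big\|_{L^\nu}\le C\nu\|F\|_F .
\end{equation}
To see this, write the sum as four times the average, over all subsets $\mathcal I$ of nodes, of its part with $i\in\mathcal I$ and $j\notin\mathcal I$. For fixed $\mathcal I$, the two families of variables are independent. Apply Hoeffding's moment bound in $\zeta$, then Minkowski's inequality, then Hoeffding's bound in $\bar\beta$.

Let $I_{\cC^c}$ be the coordinate projector onto $\cC^c$, and set
\[
Q=\Theta EE^\top\Theta+\ell\Diag(EE^\top)+I_{\cC^c}.
\]
Expand $s^\top(d-\E d)$ using \eqref{eq:exp}. The first summand of $Q$ controls the terms $R_i$. The second controls the terms $\zeta_iR_i$, by \eqref{eq:chaos}, and the terms $\tau_i\zeta_i$, by Lemma~\ref{lem:cal}(iii). The third controls the coordinates outside $\cC$, since $\|M\|\le\kappa$. So $d-\E d$ is $Q$-bounded.

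We have $\|E\|_F\le C\varphi$, $\|E\|\le C\varepsilon\le C$ and $\|E_i\|\le C/\ell$. Together with Lemma~\ref{lem:cal}(ii), these give \eqref{eq:Q}. In particular, $u$, $u-d$ and $u-d/2$ are $I$-bounded after centering.

\emph{Bias.} Let $g=u-d$ and $g^*=u-\Theta^{-1}d$. Then $\|\Cov(g)-\Cov(g^*)\|\le C\sqrt{\ell/q}$. Outside $\cC$ we have $g^*_i=0$, and on $\cC$,
\[
g_i^*-\E g_i^*=(M_{ii}\bar\beta_i+\tau_i\zeta_i)-\sum_{l\ne i}E_{il}\zeta_i\bar\beta_l .
\]
Products of centered independent variables are orthogonal unless they involve the same set of indices. For $i\ne j$, the only set shared by $g_i^*$ and $g_j^*$ is $\{i,j\}$. Therefore
\[
\off\Cov(g^*)=\mu^2\,E\circ E^\top .
\]
Every entry of $E$ is $O(1/\ell)$, so $\|E\circ E^\top\|_F\le C\varphi/\ell$. The matrix $E\circ E^\top$ is symmetric, so its spectral norm is at most its largest absolute row sum. By Cauchy--Schwarz, that is at most $\max_i\|E_i\|\,\|E\|\le C\varepsilon/\ell$.

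\emph{Decomposition.} The identity $uu^\top-gg^\top=d(u-d/2)^\top+(u-d/2)d^\top$ and $\Sigma=S\Cov(u)S$ give the stated decomposition, with
\[
\Gamma=\Diag\big(\hCov(g)-\Cov(g)\big)-\off\Cov(g).
\]
By Lemma~\ref{lem:conc}, the diagonal entries are $O(\sqrt{\ell/q})$ w.h.p. This proves \eqref{eq:Gamma}.

\section{Proof of Lemma~\ref{lem:frob}}\label{app:frob}
Let $\Sigma^+$ be the Frobenius projection of a matrix $W$ onto $\cK$, and let $F=\Sigma^+-\Sigma$. Convexity gives $\|F\|_F^2\le\langle W-\Sigma,F\rangle$. Since $\Sigma^+$ and $\Sigma$ are non-negative and have norm at most one,
\begin{equation}\label{eq:rows}
\sum_i\|F_i\|_1^2\le\|(\Sigma^++\Sigma)\one\|^2\le4n .
\end{equation}

At initialization, $W=\hCov(x)$, and the entries of $W-\Sigma$ are $O(\sqrt{\ell/q})$. By \eqref{eq:rows}, $\sum_i\|F_i\|_1\le2n$. So $\|F\|_F^2\le Cn\sqrt{\ell/q}\le n\ell^{-6}$.

In a later round, $W=\widetilde\Sigma$. The scalar case of Lemma~\ref{lem:conc} gives, for all $i,j$,
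\[
|(S\Xi S)_{ij}|\le C\sqrt{(SQS)_{ii}\,\ell/q}.
\]
By Cauchy--Schwarz, \eqref{eq:rows} and \eqref{eq:Q},
\[
|\langle S\Xi S,F\rangle|\le C\sqrt{\ell n\tr Q/q}\le C\varphi\,\ell^{5/2}\sqrt{n/q}.
\]
Hence $(\varphi^+)^2\le\|\Gamma\|_F\,\varphi^++C\varphi\,\ell^{5/2}\sqrt{n/q}$. It follows that
\[
\varphi^+\le\|\Gamma\|_F+\varphi/4+C\ell^{5/2}\sqrt{n/q}.
\]
The claim follows from \eqref{eq:Gamma} for large $n$.

\section{Proof of Lemma~\ref{lem:spec}}\label{app:spec}
Here $\varphi\le2\bar\varphi\le\ell^{-3}\sqrt n$, so Lemmas~\ref{lem:cal} and~\ref{lem:cv} apply. Put $\omega=\ell^5\sqrt n/q$. Then
\begin{equation}\label{eq:omega}
\tr Q\le Cq\omega^2,\qquad\|Q\|\le C\ell^4\varepsilon^2,\qquad n\ell/q\le q\omega^2,\qquad \ell/q\le\omega^2 .
\end{equation}

\emph{Step 1: the residual detects the error.} Let $T$ be \eqref{eq:T} with population covariances. We claim that
\begin{equation}\label{eq:dom}
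(M-I)(M-I)^\top\preceq CT+C(\ell/q)I .
\end{equation}
Let $N=\Cov(d,\beta)$. Since $\Cov(\beta)=I$, we have $NN^\top\preceq\Cov(d)\preceq CI$. By \eqref{eq:exp}, $N_i=\Theta_{ii}(E_i+\mu\tau_ie_i)$ on $\cC$, and $N_i=M_i$ elsewhere. So $\Lambda=\Theta^{-1}N-(M-I)$ is diagonal, with entries $1-M_{ii}+\mu\tau_i$ on $\cC$ and $1$ elsewhere.

On $\cC$, we have
\[
|1-M_{ii}|\le|1-M_{ii}^2|\le|\Var(u_i)-1|+\|E_i\|^2,\qquad
\|E_i\|^2\le C\|N_i\|^2\le C\Var(d_i),
\]
and $\tau_i^2\le C\ell\|E_i\|^2$. Outside $\cC$, we have $\Var(d_i)\ge\kappa^{-2}$. In both cases,
\[
\Lambda_{ii}^2\le C(\Var(u_i)-1)^2+C\ell\Var(d_i).
\]
Now \eqref{eq:dom} follows from $M-I=N+(\Theta^{-1}-I)N-\Lambda$.

\emph{Step 2: little error lies outside the range of $P$.} Lemma~\ref{lem:conc} and \eqref{eq:omega} give
\[
\|\hCov(d)-\Cov(d)\|\le C\ell^{5/2}\omega\varepsilon+C\ell^3\omega^2 .
\]
Its scalar case gives $|\hVar(u_i)-\Var(u_i)|\le C\sqrt{\ell/q}$ and $\hVar(d_i)\le CQ_{ii}$. Consequently,
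\[
T\preceq2\widehat T+C(\ell^{7/2}\omega\varepsilon+\ell^4\omega^2)I,\qquad
\tr\widehat T\le C\big(\ell\tr Q+\varphi^2+n\ell/q\big)\le C\ell q\omega^2 .
\]
As $\widehat T\succeq0$, we have $\|P^\perp\widehat TP^\perp\|\le\tr\widehat T/r\le C\ell^8\omega^2$. Combining this with \eqref{eq:dom} and $\ell^{7/2}\omega\varepsilon\le\ell^8\omega^2+\varepsilon^2/\ell$ gives
\[
\|P^\perp(M-I)\|\le\delta:=C\ell^4\omega+C\varepsilon/\sqrt\ell .
\]

\emph{Step 3: symmetry confines the error on both sides.} We have
\[
\Sigma-\Sigma'=S(H-S)+(H-S)H=S^2(M-I)+S(M-I)H .
\]
Since $\Pi^\perp SP=\Pi^\perp S^2P=0$, it follows that $\|\Pi^\perp(\Sigma-\Sigma')\|\le2\delta$. The matrix $\Sigma-\Sigma'$ is symmetric, so
\[
\|(\Sigma-\Sigma')-\Pi(\Sigma-\Sigma')\Pi\|\le4\delta .
\]

\emph{Step 4: estimation on the range of $\Pi$.} The projector $\Pi$ has rank at most $2r$ and is independent of the third batch. Apply Lemma~\ref{lem:conc} with $Q_1=\Pi SQS\Pi$ and $Q_2=\Pi$. Using \eqref{eq:omega} and $r/q\le2\ell^{-7}$,
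\[
\|\Pi S\Xi S\Pi\|\le C\sqrt\ell\,\omega+C\ell^{5/2}\varepsilon\sqrt{r/q}+C\ell^3\omega\sqrt{r/q}\le C\sqrt\ell\,\omega+C\varepsilon/\ell .
\]
Together with \eqref{eq:Gamma} and Step 3, this gives $\|\Sigma^\sharp-\Sigma\|\le C\ell^4\omega+C\varepsilon/\sqrt\ell$. Finally, $\Sigma\in\cK'$ implies $\varepsilon^+\le2\|\Sigma^\sharp-\Sigma\|$. This proves the lemma for large $n$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The auxiliary notation in this appendix is local. It suffices to bound the average risk under a prior on $\mathcal A$ that is independent of $B$. We may assume that $\widehat v$ is deterministic and $\|\widehat v\|\le1$. We first prove (a).

\emph{The prior.} Fix $t\in\{\pm n^{-1/2}\}^n$ with $|\one^\top t|\le n^{-1/2}$, and let $w=\one/\sqrt n+t/2$. Put
\[
\rho=0.01,\qquad\delta=\rho\min\{1/k,1/\sqrt n\},\qquad D=C_1k,
\]
where $C_1$ is a large integer and $k\le n/C_1$. Choose disjoint blocks of $D$ nodes that cover at least $n/2$ nodes. Define
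\[
K=ww^\top+st^\top+ts^\top+N .
\]
Here $s_i\in[-\delta,\delta]$. The symmetric matrix $N$ has entries in $[\rho/D,2\rho/D]$ within the blocks, and zeros elsewhere. The free entries of $(s,N)$ are independent. Each has the squared cosine density on its interval, which vanishes at the endpoints. On an interval of length $L$, this density has Fisher information $4\pi^2/L^2$ for location.

We have $\|K-ww^\top\|\le4\rho$, $\|w\|^2\to5/4$ and $t^\top w/\|w\|\to1/\sqrt5$. So the top eigenvalue $\lambda$ of $K$ lies in $[1.2,1.3]$, and the others lie in $[-0.04,0.04]$. The top unit eigenvector $v$, signed so that $w^\top v>0$, has $\sin\angle(v,w)\le0.04/1.2$. Hence $t^\top v\ge1/3$.

\emph{Realization as a graph.} Let $K_0=\one\one^\top/n+(\rho/D)\sum_{\mathcal I}\one_{\mathcal I}\one_{\mathcal I}^\top$, where the sum runs over the blocks. Entrywise, $K_0/5\le K\le3K_0$ and $K_0^2\le2K_0$. Thus $0\le K^j\le6^jK_0$ for $j\ge1$. Expand the local inverse of $h$ as
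\[
h^{-1}(h(0)+x)=\sum_{j\ge1}g_jx^j,\qquad g_1>0,\quad|g_j|\le C^j .
\]
For a small constant $c_0>0$,
\[
A:=\sum_{j\ge1}g_j(c_0K)^j\ge\Big(\frac{g_1c_0}5-\sum_{j\ge2}(6Cc_0)^j\Big)K_0>0,
\]
and $H=h(A)=h(0)I+c_0K$. For $c_0$ small enough, $v_1=v$ and $A\in\mathcal A$, with $\eta_0=(h(0)+0.04c_0)/(h(0)+1.2c_0)$.

\emph{Directions that do not change the data.} Call a block $\mathcal I$ \emph{good} if some $t_{\mathcal I}$ supported on $\mathcal I$ satisfies $B^\top t_{\mathcal I}=B^\top t$ and $\|t_{\mathcal I}\|\le1/6$. We have $\E\|B^\top t\|^2\le Ck$. By Markov's inequality and Fact~\ref{fact:sv}, the least norm solution has norm at most $C\sqrt{k/D}$ with probability at least $1/2$. So each block is good with probability at least $1/2$, if $C_1$ is large.

For each good block, choose an orthonormal basis of the vectors $y$ supported on it with $B^\top y=0$. This space has dimension at least $D-k\ge D/2$. The union $\mathcal Y$ of these bases is orthonormal and depends only on $B$. It satisfies $\E|\mathcal Y|\ge n/8$.

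Condition on $B$. For $y\in\mathcal Y$ in block $\mathcal I$, let $\partial_y$ denote differentiation of $(s,N)$ in the fixed direction $(y,\,-yt_{\mathcal I}^\top-t_{\mathcal I}y^\top)$. With $z=t-t_{\mathcal I}$,
\[
\partial_yK=yz^\top+zy^\top,\qquad(\partial_yK)B=0 .
\]
So the data, and hence $\widehat v$, are constant along this direction.

\emph{The centrality does change.} Let $R$ be the pseudoinverse of $\lambda I-K$. Its eigenvalues on $v^\perp$ lie in $[1/2,1]$, and $\partial_yv=R(\partial_yK)v$. Since $z^\top v\ge1/6$ and $\|z\|\le2$,
\[
y^\top\partial_yv=(y^\top Ry)(z^\top v)+(y^\top Rz)(y^\top v)\ge\frac{1-(y^\top v)^2}{12}-2|y^\top v| .
\]
Using $\sum_y(y^\top v)^2\le1$, we obtain for large $n$
\begin{equation}\label{eq:move}
\E\sum_{y\in\mathcal Y}y^\top\partial_yv\ge\frac n{96}-3\sqrt n\ge\frac n{100}.
\end{equation}

Let $\xi_y$ be $\partial_y$ of the logarithm of the prior density. Independence of the free entries gives $\E[\xi_y^2\mid B]\le C\delta^{-2}+CD^2\le C\delta^{-2}$. Integration by parts gives
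\[
\E[y^\top\partial_yv\mid B]=\E[y^\top(\widehat v-v)\,\xi_y\mid B].
\]
Sum over $y$, average over $B$, and apply Cauchy--Schwarz and Bessel's inequality:
\begin{equation}\label{eq:vt}
\frac n{100}\le\big(\E\|\widehat v-v\|^2\big)^{1/2}\big(Cn\delta^{-2}\big)^{1/2}.
\end{equation}
Thus $\E\|\widehat v-v\|^2\ge cn\delta^2$, which proves (a).

\emph{Proof of (b).} Use the same construction with no blocks and with $\delta=\rho/\sqrt n$. Take $\mathcal Y=\{e_1,\dots,e_n\}$ and $\partial_{e_i}=\partial/\partial s_i$. Then $z=t$, and \eqref{eq:move} still holds. Now let $\xi_y$ be $\partial_y$ of the logarithm of the joint density of $(s,HB)$, with the data held fixed. This density is Lipschitz in $s$ and vanishes on the boundary of the prior's support, so integration by parts is valid. It remains to bound $\E\xi_y^2$.

Let $f$ be the density of an entry of $B$, let $\mu$ be its mean, and let $\psi=f'/f$. For a column $b$ of $B$, write $\psi_l=\psi(b_l)$ and $\bar b_l=b_l-\mu$. The hypothesis on $f$ gives $\E\psi_l=0$, $\E\psi_l\bar b_l=-1$ and $\E\psi_l^2\le C$, and $b_l$ is bounded. With $F=H^{-1}\partial_yH$, the score of the column $Hb$ is
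\[
-\tr F-\sum_l\psi_l(Fb)_l
=-\sum_lF_{ll}(1+\psi_l\bar b_l)-\sum_{l\ne j}F_{lj}\psi_l\bar b_j-\mu\sum_l(F\one)_l\psi_l .
\]
It has mean zero and second moment at most $C(\|F\|_F^2+\|F\one\|^2)$. This is bounded, because $\partial_{e_i}H=c_0(e_it^\top+te_i^\top)$ and $|\one^\top t|\le1$. The columns are independent given $s$, so $\E\xi_y^2\le C\delta^{-2}+Ck\le C\delta^{-2}$. Hence \eqref{eq:vt} holds again and gives (b).

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
We use the following consequence of \cite[Theorem 2.3]{bhaskara}.

\begin{Fact}\label{fact:tensor}
Consider a tensor $\sum_{i\le k}\gamma_ix_i^{\otimes3}$ with $x_i\in\mathbb R^n$. Suppose that the $|\gamma_i|$ and the $k$ singular values of $[x_1\cdots x_k]$ lie between $n^{-C}$ and $n^C$. For any inverse polynomial target accuracy, a polynomial time algorithm recovers the rank-one terms to that accuracy, up to order, from an entrywise approximation of suitable inverse polynomial accuracy.
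\end{Fact}

The failure probability of this randomized algorithm can be reduced to $1/n$ by repeating it and keeping an output close to a majority of the outputs.

\emph{Proof of (i).} Condition on $B$, and let $x_i$ be the columns of $HB$. By Fact~\ref{fact:sv}, w.h.p.\ the singular values of $HB$ lie in $[c\sqrt n,Cn]$. The third central moment tensor of a signal is $\sum_i\gamma_ix_i^{\otimes3}$, where $\gamma_i$ is the third central moment of source $i$. The Gaussian noise does not contribute. The mean of a signal is $\alpha\sum_ix_i$.

By Chebyshev's inequality, polynomially many signals estimate both quantities to any inverse polynomial accuracy, with probability $1-O(1/n)$. Fact~\ref{fact:tensor} then gives the vectors $\pm x_i/\|x_i\|$. Expanding the mean in these vectors gives the terms $\alpha x_i$. This least squares problem has polynomial condition number, which proves (i).

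\emph{Proof of (ii).} Shuffle the estimated columns uniformly at random, and normalize as in \eqref{eq:norm}. With probability $1-O(1/n)$, the result $\widehat X$ is within $Cn^{-C_0}$ of a matrix $X$ whose columns are i.i.d.\ as in \eqref{eq:norm}.

We use noise addition as in differential privacy \cite{dwork}. Add independent noise, uniform on $[-n^{-2},n^{-2}]$, to every empirical moment in \eqref{eq:test}, \eqref{eq:cv}, \eqref{eq:T} and the initialization, preserving symmetry. Add such noise also to $u_i-t_i$ in each comparison with $\ell^{-1/4}$. Each empirical covariance changes by at most $1/n$ in Frobenius norm, and $\widehat T$ changes by $O(\ell/n)$. These changes are absorbed by the error terms above. Hence \eqref{eq:clean} still holds w.h.p.\ on the input $X$.

The output is a function of the list of noisy moments and comparison outcomes. Given the earlier items of this list, the next quantity to be perturbed is an $n^{O(1)}$-Lipschitz function of the input, on inputs with polynomially bounded entries. Here we use $\|S^{-1}\|\le\kappa$, $\widehat p_i\ge1/(2q)$, and the fact that the minimum $t_i$ is Lipschitz.

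Two uniform laws of width $2n^{-2}$ whose centers differ by $s$ have total variation distance at most $n^2|s|$. The list has polynomial length. So the runs on $X$ and $\widehat X$ can be coupled to agree except with probability $n^{O(1)-C_0}$. This is at most $1/n$ for large $C_0$, which proves (ii).

\end{document}
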